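\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathcal L_P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Parent}[1]{\left(#1\right)}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof that Private Noisy SGD is Minimax-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roth and Avella Medina showed that one pass of Noisy SGD attains the optimal estimation
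rate under Renyi differential privacy when the population risk is strongly convex. We give
a short, self-contained proof. A single induction bounds the expected hyperbolic cosine of
the error. It yields their mean squared error bound with the same constants and, by
Markov's inequality, their high-probability bound with $\log(1/\delta)$ in place of
$\log^2(1/\delta)$. The induction rests on the convexity of $t\mapsto\cosh\sqrt t$. It
leaves no cross terms to control and needs no martingale or chi-squared concentration
inequality. For generalized linear models, both terms of the matching lower bound follow
from one integration by parts.
\end{abstract}

\section{Introduction}

In stochastic convex optimization one estimates the minimizer $\theta^\star\in\R^d$ of a
population risk from $n$ independent observations. Noisy stochastic gradient descent
(Noisy SGD) does so privately by perturbing each gradient with Gaussian noise. If only the
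last iterate is released, later noise also protects earlier observations
\citep{fmtt2018,fkt2020}. Building on this, \citet{ram2026} proved that a single pass with
constant batches is minimax-optimal for a class of generalized linear models (GLMs). Their
main results bound the error in expectation (Theorem 3.3) and in probability (Theorem
3.6). Optimality then follows from a lower bound (Theorem 4.7) and a specialization to
GLMs (Lemma 4.10).

Their analysis expands the squared error into a bias, two quadratic noise terms and a cross
term. The variance of the cross term depends on the very error that is being bounded. They
therefore substitute the expansion into that variance and invoke the generalized Freedman
inequality of \citet{hlpr2019}, along with a tail bound for weighted chi-squared sums. The
remaining deterministic sums are estimated through explicit product formulas.

The non-private literature offers other routes. Recursions for the moment generating
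function of the squared error or the optimality gap \citep{hlpr2019,bjk2022,cfw2025} still
have to separate linear from quadratic noise, and hold in a restricted range of the
exponent. The elementary analysis of \citet{chandak2026} passes through auxiliary iterates
and the Azuma--Hoeffding inequality. That of \citet{zhm2026} uses a few very large batches
and loses logarithmic factors. Closest to our argument is the work of \citet{at2022} on the
Langevin algorithm; see also \citet{ljc2024}. They follow a radial potential, the spherical
average of the moment generating function, through alternating contraction and noise steps.
Their potential measures noise direction by direction. When the sampling noise is only known
to be bounded in norm, their bound therefore loses a factor $d$.

We keep their scheme but use the potential $\cosh(\lambda\norm{\theta-\theta^\star})$,
familiar from the martingale inequalities of \citet{pinelis1994}. One application of
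convexity shows how it responds to a bounded random vector, and the same inequality covers
Gaussian noise added one coordinate at a time. The resulting recursion holds for every
$\lambda$ and has the constants of the classical second-moment recursion, so \emph{one
induction proves both main results}. An integral comparison replaces the product formulas.
To leave no work inside a citation, we also prove privacy and minimax optimality. Those two
parts rest on known ideas, which we credit where they appear.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\norm\cdot$ is the Euclidean norm and $\Pi_\Theta$ is the projection onto a
closed convex set $\Theta\subseteq\R^d$. Recall that $\Pi_\Theta$ is non-expansive. It
ignores directions orthogonal to the affine hull of $\Theta$. Passing to that hull can only
lower $d$, so we assume that $\Theta$ has interior points.

\subsection{Renyi Differential Privacy}

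\begin{definition}[\citealp{mironov2017}]
Let $D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$ for $\alpha>1$, and define
$D_1$ as the limit. A randomized algorithm is $(\alpha,\epsilon)$-Renyi DP if
$D_\alpha(P\|Q)\le\epsilon$ whenever $P$ and $Q$ are its output laws on two datasets that
differ in one entry.
\end{definition}

By Jensen's inequality, $D_\alpha$ is non-decreasing in $\alpha$ and cannot increase when
the same map is applied to both laws. We fix $\alpha\in[1,\infty)$ and $\epsilon>0$.

\subsection{Risk Minimization}

A continuously differentiable $f:\Theta\to\R$ is $m$-strongly convex and $\nu$-smooth if
\begin{align*}
\tfrac m2\norm{\theta'-\theta}^2
\le f(\theta')-f(\theta)-\nabla f(\theta)\T(\theta'-\theta)
\le\tfrac\nu2\norm{\theta'-\theta}^2
\quad\text{for all $\theta,\theta'\in\Theta$}.
\end{align*}
The case $m=0$ is convexity. We work under the hypotheses of \citet{ram2026}, whose
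$\nu_\ell$ is our $\nu$.

\begin{assumption}
\label{ass:loss}
The observations $X_1,\dots,X_n\in\mathcal X$ are i.i.d. For each $x\in\mathcal X$, the
loss $\ell(\cdot,x)$ is convex and $\nu$-smooth with $\norm{\nabla\ell(\cdot,x)}\le L/2$ on
$\Theta$. The population risk $\LP(\theta):=\E\,\ell(\theta,X_1)$ is $\mu$-strongly convex
with $\mu>0$, and $\theta^\star$ is its minimizer over $\Theta$.
\end{assumption}

Then $\nabla\LP=\E\nabla\ell(\cdot,X_1)$ by dominated convergence, $\LP$ is $\nu$-smooth,
and $\mu\le\nu$. We need the textbook fact that gradient steps contract. Appendix
\ref{app:prelim} recalls the proof.

\begin{lemma}
\label{lem:contraction}
Let $f$ be $m$-strongly convex and $\nu$-smooth with $m\ge0$, and let
$0<\eta\le\frac2{m+\nu}$. Then $F(\theta):=\theta-\eta\nabla f(\theta)$ satisfies
\begin{align*}
\norm{F(\theta)-F(\theta')}^2\le\Parent{1-\frac{2\eta m\nu}{m+\nu}}\norm{\theta-\theta'}^2
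\quad\text{for all $\theta,\theta'\in\Theta$}.
\end{align*}
\end{lemma}

\subsection{Noisy Stochastic Gradient Descent}

Fix a batch size $b\in[n]$ and let $K:=\lfloor n/b\rfloor$. Partition $[n]$ into batches
with $|B_1|=\dots=|B_{K-1}|=b\le|B_K|$. Given $\theta_0\in\Theta$ and stepsizes
$\eta_1>\dots>\eta_K>0$, Noisy SGD computes
\begin{align}
\label{eq:sgd}
\theta_k:=\Pi_\Theta\Big(\theta_{k-1}
-\frac{\eta_k}{|B_k|}\sum_{i\in B_k}\nabla\ell(\theta_{k-1},X_i)+W_k\Big),
\qquad W_k\sim\mathcal N(0,v_kI_d)\text{ independent},
\end{align}
and releases $\theta_K$. The variances are set in terms of the sensitivities $s_k$ of the
steps:
\begin{align}
\label{eq:noise}
v_k:=\frac\alpha\epsilon\,(s_k^2-s_{k+1}^2)>0,
\qquad\text{where}\quad s_k:=\frac{L\eta_k}{|B_k|}\quad\text{and}\quad s_{K+1}:=0.
\end{align}
With $v_k=\eta_k^2\sigma_k^2$, these are the algorithm and the noise schedule of
\citet{ram2026}.

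\begin{theorem}[cf.\ Theorem 3.1, \citealp{fkt2020}]
\label{thm:privacy}
If $\ell$ is as in Assumption \ref{ass:loss} and $\eta_1\le2/\nu$, then $\theta_K$ is
$(\alpha,\epsilon)$-Renyi DP.
\end{theorem}

The direct proof in Appendix \ref{app:prelim} shifts the noise of one run until it meets
the other. This is the coupling by change of measure of \citet{atw2006}. Discrete-time
versions are due to \citet{ac2023} and, for privacy, to \citet{bsa2024}.

\section{Private Parameter Estimation}
\label{sec:estimation}

\subsection{Setting up the Analysis}

An iteration of \eqref{eq:sgd} takes a gradient step on $\LP$, adds a centered bounded
vector for each observation and a Gaussian for each coordinate, and projects. The following
lemma treats both kinds of noise alike.

\begin{lemma}
\label{lem:cosh}
Let $U_1,\dots,U_N$ be independent random vectors in $\R^d$. Suppose that, for each $i$,
either $\E U_i=0$ and $\norm{U_i}\le c_i$, or $U_i$ is an $\mathcal N(0,c_i^2)$ multiple of
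a fixed unit vector. Then, for all $u\in\R^d$ and $\lambda\ge0$,
\begin{align*}
\E\cosh\Big(\lambda\Big\|u+\sum_{i=1}^NU_i\Big\|\Big)
\le\cosh(\lambda\norm u)\cdot\exp\Big(\frac{\lambda^2}2\sum_{i=1}^Nc_i^2\Big).
\end{align*}
\end{lemma}

Dimension-free inequalities of this type go back to \citet{ks1991} and \citet{pinelis1994}.
The proof in Appendix \ref{app:estimation} is the chord argument behind Hoeffding's lemma,
applied to $t\mapsto\cosh\sqrt t$.

\subsection{Analysis in Expectation and in Probability}

Suppose that $\E\cosh(\lambda\norm{\theta_{k-1}-\theta^\star})\le e^{\lambda^2r/2}$ for all
$\lambda\ge0$. A contraction by a factor $\rho$ rescales $\lambda$ and so turns $r$ into
$\rho^2r$. By Lemma \ref{lem:cosh}, the noise adds $|B_k|s_k^2+dv_k$ to $r$. The projection
costs nothing. Iterating these three observations gives the main theorem, whose full proof
is in Appendix \ref{app:estimation}.

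\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass:loss} hold. Let $\eta_k=\frac{\mu+\nu}{2\mu\nu}\frac\beta{k+\tau}$,
where $\beta\ge3$ and $\tau>0$ are such that $\eta_1\le\frac2{\mu+\nu}$, and put
\begin{align*}
r:=\norm{\theta_0-\theta^\star}^2\Parent{\frac\tau{K+\tau}}^\beta
+\beta^2\Parent{\frac{L^2}{\mu^2Kb}+\frac{3\alpha dL^2}{\mu^2\epsilon K^2b^2}}.
\end{align*}
Then $\theta_K$ is $(\alpha,\epsilon)$-Renyi DP, and
$\E\cosh(\lambda\norm{\theta_K-\theta^\star})\le e^{\lambda^2r/2}$ for all $\lambda\ge0$.
In particular, for all $\delta\in(0,\frac12)$,
\begin{align*}
\E\norm{\theta_K-\theta^\star}^2\le r
\qquad\text{and}\qquad
\P\Parent{\norm{\theta_K-\theta^\star}^2\le2r\log(1/\delta)}\ge1-2\delta.
\end{align*}
\end{theorem}

\begin{remark}
Since $\frac\tau{K+\tau}\le\frac\tau K$, the first bound contains Theorem 3.3 of
\citet{ram2026}, constants included. That theorem further asks for integers $\beta\ge4$ and
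$\tau<K$. A random $\theta_0$, independent of the data and the noise, is covered by
conditioning on it.
\end{remark}

\begin{remark}
Take $b=1$, $\beta=4$ and $\tau=\lceil\nu/\mu+2\rceil\le4\nu/\mu$. The stepsize condition
reads $\nu/\mu+2+\mu/\nu\le1+\tau$ and thus holds. Moreover,
\begin{align}
\label{eq:default}
r\le\frac{4\nu}{\mu n}\norm{\theta_0-\theta^\star}^2
+\frac{16L^2}{\mu^2}\Parent{\frac1n+\frac{3\alpha d}{\epsilon n^2}}.
\end{align}
Hence the second bound contains their Theorem 3.6, and removes one factor $\log(1/\delta)$
from its privacy term.
\end{remark}

\section{Minimaxity}
\label{sec:minimax}

\subsection{Generalized Linear Model}

Let $\Theta:=\{\theta\in\R^d:\norm\theta\le R_\Theta\}$. The observations are now i.i.d.\
pairs $(Y_i,X_i)$. The law of $X_i$ does not depend on the parameter $\vartheta\in\Theta$,
and $Y_i$ has conditional density
\begin{align*}
p_\vartheta(y|x)=h(y)\exp\Parent{\frac{y\,x\T\vartheta-\psi(x\T\vartheta)}c},
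\qquad\text{where $c>0$ and $\psi''\le C_\psi''$}.
\end{align*}
As in any exponential family, the conditional mean and variance of $Y_i$ are
$\psi'(X_i\T\vartheta)$ and $c\,\psi''(X_i\T\vartheta)$. The score
$S_i:=\nabla_\vartheta\log p_\vartheta(Y_i|X_i)=(Y_i-\psi'(X_i\T\vartheta))X_i/c$ therefore
satisfies
\begin{align}
\label{eq:score}
\E_\vartheta S_i=0
\qquad\text{and}\qquad
\E_\vartheta[S_iS_i\T]\preceq\frac{C_\psi''}c\,\E[X_1X_1\T].
\end{align}

\subsubsection{Statistical Lower Bound}

The lower bound uses the Score Attack of \citet{cwz2023} and the $\chi^2$ change of measure
of \citet[Lemma 4.4]{ram2026}. We arrange them as in the proof of the van Trees inequality
\citep{gl1995}, which has been applied under privacy by, e.g., \citet{bco2020} and
\citet{ccv2024}. The private and the non-private term then come from two estimates of the
same expectation, so no separate non-private lower bound has to be imported.

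\begin{theorem}
\label{thm:lower}
Let $\alpha\ge2$ and $\E[X_1X_1\T]\preceq\xi I_d$. Every $(\alpha,\epsilon)$-Renyi DP
estimator $M$ satisfies
\begin{align*}
\sup_{\vartheta\in\Theta}\E_\vartheta\norm{M-\vartheta}^2
\ge\frac14\min\Big\{\frac{R_\Theta^2}{\pi^2},\frac{c\,\Delta}{C_\psi''\xi}\Big\},
\qquad\text{where}\quad
\Delta:=\max\Big\{\frac dn,\frac{d^2}{(e^\epsilon-1)n^2}\Big\}.
\end{align*}
\end{theorem}

If $\frac dn\le\sqrt\epsilon\lesssim1$, then
$\Delta\asymp\frac dn+\frac{d^2}{\epsilon n^2}\lesssim1$. The bound is then at least a
constant times
$\big(R_\Theta^2\wedge\frac c{C_\psi''\xi}\big)\big(\frac dn+\frac{d^2}{\epsilon n^2}\big)$,
which is Theorem 4.7 of \citet{ram2026}.

\subsubsection{Statistical Upper Bound}

It remains to insert the constants of a GLM into \eqref{eq:default}. The conditions below,
and the curvature estimate in the proof, are taken from \citet{ram2026}.

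\begin{assumption}
\label{ass:glm}
All data points $(y,x)$ satisfy $|y|\le R_{\mathcal Y}$ and
$\norm x\le R_{\mathcal X}\sqrt d/2$. The covariates satisfy
$\E[X_1X_1\T]\succeq\zeta I_d\succ0$ and $\E e^{u\T X_1}\le e^{\upsilon^2\norm u^2/2}$ for
all $u\in\R^d$. Finally, $|\psi'|\le C_\psi'$, and $\psi''$ is positive, even and
non-increasing on $[0,\infty)$.
\end{assumption}

\begin{corollary}
\label{cor:glm}
Under Assumption \ref{ass:glm}, let
$A:=\upsilon R_\Theta\sqrt{2\log(128\upsilon^4/\zeta^2)}$ and $\kappa:=\zeta\psi''(A)$.
Noisy SGD on the negative log-likelihood, tuned as for \eqref{eq:default}, is
$(\alpha,\epsilon)$-Renyi DP and satisfies, for all $\vartheta\in\Theta$,
\begin{align*}
\E_\vartheta\norm{\theta_n-\vartheta}^2
\le\frac{8C_\psi''R_\Theta^2R_{\mathcal X}^2}\kappa\cdot\frac dn
+\frac{64(C_\psi'+R_{\mathcal Y})^2R_{\mathcal X}^2}{\kappa^2}
\Parent{\frac dn+\frac{3\alpha d^2}{\epsilon n^2}}.
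\end{align*}
\end{corollary}

This is their Lemma 4.10 with explicit constants. For fixed $\alpha\ge2$, fixed model
constants and $\frac dn\le\sqrt\epsilon\lesssim1$, it matches Theorem \ref{thm:lower}.
Noisy SGD is therefore minimax-optimal for these models, among them logistic regression.
Both statements are proven in Appendix \ref{app:minimax}.

\appendix

\section{Proofs of Section \ref{sec:prelim}}
\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:contraction}}

\begin{proof}
If $f$ is $C^2$, the Jacobian of $F$ is symmetric with spectrum in $[1-\eta\nu,1-\eta m]$.
As $\eta\le\frac2{m+\nu}$, its squared norm is at most
$(1-\eta m)^2=1-\eta m(2-\eta m)\le1-\frac{2\eta m\nu}{m+\nu}$. Now integrate along the
segment from $\theta$ to $\theta'$. For general $f$ and interior points $\theta,\theta'$,
apply this to mollifications of $f$, which keep the constants $m$ and $\nu$ near the
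segment. Boundary points follow by continuity of $\nabla f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:privacy}}

\begin{proof}
Let two datasets differ in one entry of $B_j$, and let $F_k$ and $F_k'$ be their batch
gradient steps, so that $\theta_k=\Pi_\Theta(F_k(\theta_{k-1})+W_k)$. These maps are
non-expansive by Lemma \ref{lem:contraction} with $m=0$. They agree for $k\ne j$, and
$\norm{F_j-F_j'}\le s_j$ on $\Theta$. By \eqref{eq:noise}, the variance still to come at
step $k$ is $V_k:=\sum_{i=k}^Kv_i=\alpha s_k^2/\epsilon$. Starting from
$\theta_0':=\theta_0$, run the second dataset with shifted noise:
\begin{align*}
\theta_k':=\Pi_\Theta\big(F_k'(\theta_{k-1}')+W_k+v_kg_k\big),
\qquad g_k:=\frac{F_k(\theta_{k-1})-F_k'(\theta_{k-1}')}{V_k}.
\end{align*}
Then $\norm{\theta_k-\theta_k'}\le(V_k-v_k)\norm{g_k}=V_{k+1}\norm{g_k}$. This shows that
$\theta_K=\theta_K'$ and that $\norm{g_{k+1}}\le\norm{g_k}$ for $j\le k<K$. Also, $g_k=0$
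for $k<j$ and $\norm{g_j}\le s_j/V_j$.

Each $g_k$ is a function of $W_1,\dots,W_{k-1}$. Define a probability measure $\Q$ by
\begin{align*}
\frac{d\Q}{d\P}:=\prod_{k=1}^K\exp\Parent{-g_k\T W_k-\tfrac12v_k\norm{g_k}^2}.
\end{align*}
Under $\Q$, the vector $W_k+v_kg_k$ is $\mathcal N(0,v_kI_d)$ given the past. Thus
$\theta_K=\theta_K'$ has the output law of the first dataset under $\P$, and that of the
second under $\Q$. For $\gamma>1$, the $k$-th factor above has conditional $\gamma$-th
moment $\exp(\frac12\gamma(\gamma-1)v_k\norm{g_k}^2)$ under $\P$. Using the deterministic
bounds on $\norm{g_k}$ and integrating out $W_K,\dots,W_1$ in turn,
\begin{align*}
D_\gamma(\Q\|\P)\le\frac\gamma2\sum_{k=j}^Kv_k\frac{s_j^2}{V_j^2}
=\frac{\gamma s_j^2}{2V_j}=\frac{\gamma\epsilon}{2\alpha}.
\end{align*}
Take $\gamma=2\alpha$. Then $D_\alpha(\Q\|\P)\le D_\gamma(\Q\|\P)\le\epsilon$, and the two
laws of $\theta_K$ inherit this bound.
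\end{proof}

\section{Proofs of Section \ref{sec:estimation}}
\label{app:estimation}

\subsection{Proof of Lemma \ref{lem:cosh}}

\begin{proof}
By rescaling and integrating out one vector at a time, it suffices to treat $\lambda=1$ and
a single vector $U$ with parameter $c>0$. Write $u=az$ with $a=\norm u$ and $\norm z=1$.

Suppose that $\E U=0$ and $\norm U\le c$. Then $T:=z\T U/c\in[-1,1]$ has mean zero, and
\begin{align*}
\norm{u+U}^2\le a^2+2acT+c^2=\frac{1+T}2(a+c)^2+\frac{1-T}2(a-c)^2.
\end{align*}
The function $\cosh\sqrt t=\sum_{m\ge0}t^m/(2m)!$ is increasing and convex on $[0,\infty)$.
Hence
\begin{align}
\label{eq:chord}
\E\cosh\norm{u+U}\le\tfrac12\cosh(a+c)+\tfrac12\cosh(a-c)=\cosh a\cdot\cosh c,
\end{align}
and $\cosh c\le e^{c^2/2}$.

Now let $U$ be a fixed unit vector times $G\sim\mathcal N(0,c^2)$. Given $|G|$, it is
centered and has norm $|G|$. So \eqref{eq:chord} yields
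$\E\cosh\norm{u+U}\le\cosh a\cdot\E\cosh G=\cosh a\cdot e^{c^2/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Privacy is Theorem \ref{thm:privacy}. For $0\le k\le K$, put
\begin{align*}
\Phi_k(\lambda):=\E\cosh(\lambda\norm{\theta_k-\theta^\star})
\qquad\text{and}\qquad q_k:=\frac{k+\tau}{K+\tau}\le1.
\end{align*}

\emph{The induction.} Let $F(\theta):=\theta-\eta_k\nabla\LP(\theta)$ and
$u:=F(\theta_{k-1})-F(\theta^\star)$. Bernoulli's inequality gives
$1-\frac\beta{k+\tau}\le(q_{k-1}/q_k)^\beta=:\rho_k^2$, so
$\norm u\le\rho_k\norm{\theta_{k-1}-\theta^\star}$ by Lemma \ref{lem:contraction}.
First-order optimality says that $\theta^\star=\Pi_\Theta(F(\theta^\star))$. As
$\Pi_\Theta$ is non-expansive,
\begin{align*}
\norm{\theta_k-\theta^\star}\le\Big\|u+\sum_{i\in B_k}U_i+W_k\Big\|,
\qquad
U_i:=\frac{\eta_k}{|B_k|}\big(\nabla\LP(\theta_{k-1})-\nabla\ell(\theta_{k-1},X_i)\big).
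\end{align*}
The batches are disjoint. Given $\theta_{k-1}$, the $U_i$ and the $d$ coordinates of $W_k$
are thus independent and centered, with $\norm{U_i}\le L\eta_k/|B_k|$. Lemma \ref{lem:cosh}
yields
\begin{align*}
\Phi_k(\lambda)\le\Phi_{k-1}(\rho_k\lambda)\,e^{\lambda^2w_k/2},
\qquad w_k:=\frac{L^2\eta_k^2}b+dv_k.
\end{align*}
Starting from $\cosh t\le e^{t^2/2}$, induction gives
$\Phi_k(\lambda)\le e^{\lambda^2r_k/2}$ for all $\lambda\ge0$, where
$r_0:=\norm{\theta_0-\theta^\star}^2$ and $r_k:=\rho_k^2r_{k-1}+w_k$.

\emph{The sum.} Multiplied by $q_k^\beta$, this recursion telescopes to
\begin{align*}
r_K=q_0^\beta r_0+\frac{L^2}b\sum_{k=1}^Kq_k^\beta\eta_k^2
+\frac{\alpha d}\epsilon\sum_{k=1}^Kq_k^\beta(s_k^2-s_{k+1}^2).
\end{align*}
Since $q_k\eta_k=\eta_K$, the first sum is at most $K\eta_K^2$. For the same reason
$q_ks_k\le s:=L\eta_K/b$, so $q_k\le\min\{1,s/t\}$ for $0<t\le s_k$. As $\beta\ge3$, the
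second sum is
\begin{align*}
\sum_{k=1}^K\int_{s_{k+1}}^{s_k}q_k^\beta\,2t\,dt
\le\int_0^\infty\min\{1,s/t\}^3\,2t\,dt=3s^2.
\end{align*}
Finally, $\mu\le\nu$ gives $\eta_K\le\frac\beta{\mu K}$. Therefore $r_K\le r$ and
$\Phi_K(\lambda)\le e^{\lambda^2r/2}$.

\emph{The two bounds.} Using $\cosh t\ge1+t^2/2$ and letting $\lambda\to0$ gives
$\E\norm{\theta_K-\theta^\star}^2\le r$. Markov's inequality with $\lambda=t/r$ gives
\begin{align*}
\P(\norm{\theta_K-\theta^\star}>t)\le\frac{e^{\lambda^2r/2}}{\cosh(\lambda t)}
\le2e^{-t^2/(2r)},
\end{align*}
and the right side equals $2\delta$ at $t^2=2r\log(1/\delta)$.
\end{proof}

\section{Proofs of Section \ref{sec:minimax}}
\label{app:minimax}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Projecting onto $\Theta$ preserves privacy and cannot increase the error, so let
$M\in\Theta$. With $a:=R_\Theta/\sqrt d$, draw $\vartheta$ from the density
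$w(\vartheta):=\prod_{j=1}^d\frac1a\cos^2\frac{\pi\vartheta_j}{2a}$ on
$[-a,a]^d\subseteq\Theta$. It satisfies
$\E\norm{\nabla\log w(\vartheta)}^2=d\pi^2/a^2=(\pi d/R_\Theta)^2$. It suffices to bound the
Bayes risk $\mathcal R:=\E\norm{M-\vartheta}^2$ from below. Put $J:=C_\psi''\xi/c$.

For fixed data and output, integrate by parts in $\vartheta$ against
$w(\vartheta)\prod_ip_\vartheta(y_i|x_i)$, which vanishes on the boundary of the cube. Since
$M-\vartheta$ is bounded and all scores are integrable, Fubini's theorem gives
\begin{align}
\label{eq:parts}
d=\E\big[(M-\vartheta)\T\nabla\log w(\vartheta)\big]
+\sum_{i=1}^n\E\big[(M-\vartheta)\T S_i\big].
\end{align}
By Cauchy--Schwarz, the first term is at most $\sqrt{\mathcal R}\,\pi d/R_\Theta$. By
\eqref{eq:score} and independence given $\vartheta$, we have $\E\norm{\sum_iS_i}^2\le ndJ$.
So the sum in \eqref{eq:parts} is at most $\sqrt{ndJ\mathcal R}$.

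Privacy bounds the same sum differently. Fix $i$ and draw one more observation from the
model with parameter $\vartheta$. Let $\P$ be the joint law of $\vartheta$, the $n+1$
observations and $M$. Let $\P'$ be this law when $M$ is computed with the extra observation
in place of the $i$-th. As $D_2\le D_\alpha\le\epsilon$ for the two output laws, the ratio
$\Lambda:=d\P/d\P'$ satisfies $\E'(\Lambda-1)^2\le e^\epsilon-1$. Under $\P'$, the pair
$(\vartheta,M)$ keeps its law, while $M$ and $S_i$ are independent given $\vartheta$. By
\eqref{eq:score}, the variable $H:=(M-\vartheta)\T S_i$ thus has $\E'H=0$ and
$\E'H^2\le J\mathcal R$. Consequently,
\begin{align*}
\E H=\E'[(\Lambda-1)H]\le\sqrt{(e^\epsilon-1)J\mathcal R}.
\end{align*}
The sum in \eqref{eq:parts} is therefore at most
$\sqrt{J\mathcal R}\,\min\{\sqrt{nd},n\sqrt{e^\epsilon-1}\}=d\sqrt{J\mathcal R/\Delta}$.
Dividing by $d$ gives $1\le\sqrt{\mathcal R}\,(\pi/R_\Theta+\sqrt{J/\Delta})$, which implies
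the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:glm}}

\begin{proof}
The loss has gradient $(\psi'(x\T\theta)-y)x/c$ and Hessian $\psi''(x\T\theta)xx\T/c$. Let
$\theta\in\Theta$ and $\norm z=1$. The sub-Gaussian tail bound
$\P(|z\T X_1|>t)\le2e^{-t^2/(2\upsilon^2)}$ gives $\E(z\T X_1)^4\le16\upsilon^4$ and
$\P(|\theta\T X_1|>A)\le\zeta^2/(64\upsilon^4)$. Here $A$ is well defined because
$\zeta\le\upsilon^2$. By Cauchy--Schwarz, the event $\{|\theta\T X_1|>A\}$ contributes at
most $\zeta/2$ to $\E(z\T X_1)^2\ge\zeta$. Off this event,
$\psi''(\theta\T X_1)\ge\psi''(A)$. Hence $z\T\nabla^2\LP(\theta)z\ge\kappa/(2c)$, and
Assumption \ref{ass:loss} holds with
\begin{align*}
L=\frac{(C_\psi'+R_{\mathcal Y})R_{\mathcal X}\sqrt d}c,\qquad
\nu=\frac{C_\psi''R_{\mathcal X}^2d}{4c},\qquad
\mu=\frac\kappa{2c}.
\end{align*}
Since $\nabla\LP(\vartheta)=-\E_\vartheta S_1=0$, we have $\theta^\star=\vartheta$. The
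claim follows from Theorem \ref{thm:main}, \eqref{eq:default} and
$\norm{\theta_0-\vartheta}\le2R_\Theta$.
\end{proof}

\end{document}
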